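\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{The price of a sign defect:\\ exact minimax rates, hard quadratics
and the role of dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anikin, Gornov, Zarodnyuk and Gasnikov showed that greedy box splitting with
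contraction $\beta$ tolerates a sign defect $\theta$ exactly when
$\theta\le2\beta-1$. They left open whether other algorithms can do better.
We prove that the threshold belongs to the oracle. In dimension $n>k$, the
minimax error after $k$ sign-vector queries is exactly $((1+\theta)/2)^k$,
even on smooth strongly convex functions with diagonally dominant Hessians.
Randomisation does not improve the dimension-free rate. Quadratics alone
force $(2/(1-\theta)-2)\ln(1/\eps)-2$ queries for accuracy $\eps$, which
matches the greedy count in its leading constant. We also obtain the exact
worst-case residual of the greedy method on quadratics beyond the threshold.
In fixed dimension, the number of queries per digit has order
$\min\{n,(1-\theta)^{-1}\}$ outside a window $1-\theta=n^{-1+o(1)}$.
Inside the window our bounds differ by a factor $O(\ln n/\ln\ln n)$.

\medskip\noindent\textbf{Keywords}\enspace Sign-based optimisation $\cdot$
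Box localisation $\cdot$ Oracle complexity $\cdot$ Diagonal dominance $\cdot$
Minimax rates

\noindent\textbf{Mathematics Subject Classification (2020)}\enspace
90C60 $\cdot$ 90C26 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

A slow rate may be the fault of a method, or of the information the method
receives. We decide between these explanations for greedy box splitting,
analysed by Anikin, Gornov, Zarodnyuk and Gasnikov~\cite{AGZG}. On the cube
$[-1,1]^n$ the method is
\begin{equation}\label{eq:greedy}
 c_0=0,\qquad c_{k+1}=c_k-(1-\beta)\beta^k\sgn\nabla f(c_k),
 \qquad 1/2\le\beta<1,
\end{equation}
where a tie rule replaces zero signs by $\pm1$. A function has sign defect
$\theta$ if a partial derivative can mislead only in a coordinate whose error
is at most $\theta$ times the largest error. The central result
of~\cite{AGZG} is the criterion
\begin{equation}\label{eq:criterion}
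 \theta\le2\beta-1.
\end{equation}
It guarantees error $\beta^k$ after $k$ queries. For a quadratic whose Hessian
has row defect $\theta$, it is also necessary for convergence from every
admissible box. The fastest safe choice of $\beta$ spends about $2/(1-\theta)$
queries to reduce the error by a factor $e$.

This criterion concerns one recursion, which forgets every answer after using
it. For arbitrary deterministic algorithms, the lower bound in~\cite{AGZG} is
$2^{-k}$, and it matches only at $\theta=0$. The true price of a positive
defect is the first open problem in~\cite[Sect.~8]{AGZG}.

\subsection{A two-dimensional obstruction}
Take $f(x)=\frac12(x-z)^\top H(x-z)$ with
\[
 H=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
 z=(1,-0.49)\quad\text{or}\quad z=(-0.49,1).
\]
The defect is $1/2$. The two gradients at the origin are $-(0.755,0.01)$ and
$-(0.01,0.755)$, so they have the same signs. The targets are $1.49$ apart in
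the maximum norm. Whatever is done with this answer, the error can be $0.745$,
while the greedy step with $\beta=3/4$ guarantees $0.75$.

Here one distant coordinate hides the position of another. It is not obvious
that this can be repeated. The distant coordinate gives correct signs, so an
algorithm with memory may locate it and remove its influence. Moreover, all
answers must come from the gradient of one function. We show that in high
dimension the loss can be repeated at every query, and that in low dimension
memory does help when $\theta$ is close to $1$.

\subsection{Results and their limits}
The main result, Theorem~\ref{th:exact}, determines the minimax error for every
defect and every budget $k<n$. Greedy splitting with $\beta=(1+\theta)/2$
attains it. Hence~\eqref{eq:criterion} is necessary for a dimension-free rate
$\beta^k$ for \emph{every} algorithm, deterministic or randomised
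(Corollary~\ref{cor:threshold}). Table~\ref{tab:results} lists the lower
bounds.

\begin{table}[htbp]
\centering
\caption{Lower bounds on the error after $k$ sign-vector queries. In each row
the bounds from~\cite{AGZG} are $2^{-k}$ from below and $((1+\theta)/2)^k$ from
above.}\label{tab:results}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Functions of defect $\theta$ & Dimension & Lower bound & Statement\\
\midrule
Smooth, strongly convex & $n>k$ & $\bigl(\frac{1+\theta}2\bigr)^k$ &
 Theorem~\ref{th:exact}\\[4pt]
Quadratic & unbounded & $\theta^{1+k/2}$ & Theorem~\ref{th:quad}\\[4pt]
Smooth & any $n$ & $\bigl[\frac{1+\theta}2-\frac{1+\ln n}n\bigr]_+^k$ &
 Theorem~\ref{th:anyn}\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{th:residual} turns the quadratic criterion into an exact formula
for the worst limiting error of~\eqref{eq:greedy}. It settles the quadratic and
tie-rule variants of the second open problem in~\cite[Sect.~8]{AGZG}.
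Theorem~\ref{th:price} shows that in fixed dimension the price stays bounded
as $\theta\uparrow1$, and locates the transition near $1-\theta=1/n$.

Two gaps remain. On quadratics, the optimal rate of arbitrary algorithms is
determined only to first order in $1-\theta$. In fixed dimension, our bounds
differ by a factor of up to $O(\ln n/\ln\ln n)$ near the transition. The
fixed-dimension lower bounds concern deterministic algorithms, and their hard
functions are not claimed to be convex. All complexity statements count
queries rather than arithmetic.

\subsection{Relation to earlier bounds}
The defect class, the greedy upper bound and the scalar envelope are due
to~\cite{AGZG}. Our lower bounds use resisting oracles in the sense
of~\cite{NY}, together with McShane's extension formula~\cite{McShane}. The
passage to randomised algorithms combines Yao's principle~\cite{Yao} with a
direct-product argument of a kind familiar for decision trees~\cite{NRS}.

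The closest lower bounds concern fixed points of a $\theta$-contraction that
can be evaluated exactly. There the rate $\theta^k$ of simple iteration is
optimal in high dimension. See~\cite{SW} for the classical theory,
\cite{GG} for a maximum-norm chain construction under a span condition,
and~\cite{JR} for higher-order oracles. Since that rate is attained, such
results cannot give $((1+\theta)/2)^k$, which costs twice as many queries as
$\theta\uparrow1$. Quantised gradient methods~\cite{LKH} also work with few
bits per coordinate, but they may design the encoder. Here the encoder is
fixed.

Chen, Li and Yannakakis~\cite{CLY,CLY2} find approximate fixed points of
maximum-norm contractions with $O(n\log(1/\eps))$ evaluations. Our
fixed-dimension upper bound adapts their balanced-point method, adding a
selection stage because signs cannot recognise a small residual. Diakonikolas,
Guzm\'an and Mart\'inez-Rubio~\cite{DGM} prove a randomised lower bound
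$\Omega(n\log(1/\eps)/\log n)$ for that problem at high accuracy, when the
contraction gap is smaller than $\eps$. Their oracle is stronger than ours.
Our bounds hold for a fixed gap as $\eps\to0$ and describe the dependence on
that gap.

Section~\ref{sec:model} fixes the model, Sect.~\ref{sec:exact} gives the exact
rate, Sect.~\ref{sec:quad} treats quadratics and Sect.~\ref{sec:fixed} treats
fixed dimension. The longer proofs are in the appendices.

\section{Classes, queries and realisable answers}\label{sec:model}

\subsection{Notation and the minimax error}
Throughout, $B=[-1,1]^n$, $\|\cdot\|$ is the maximum norm, $[t]_+=\max\{t,0\}$
and
\[
 0\le\theta<1,\qquad \gamma=1-\theta,\qquad \beta_\theta=(1+\theta)/2.
\]
A box with centre $c_0$, radius $r_0$ and aspect $w$ is the image of $B$ under
$x\mapsto c_0+r_0\operatorname{diag}(w)x$. This substitution preserves gradient
signs and turns the weighted defects of~\cite{AGZG} into the ones below. All
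results therefore hold for such boxes, with weighted errors multiplied
by~$r_0$.

\begin{definition}[three defect classes]
A function $f$, differentiable near $B$, belongs to $\cM_n(\theta)$ if there is
a \emph{target} $z\in B$ such that, for all $x\in B$ and all $i$,
\begin{equation}\label{eq:defect}
 |x_i-z_i|>\theta\|x-z\|\quad\Longrightarrow\quad
 \partial_if(x)(x_i-z_i)>0.
\end{equation}
A function $f$, of class $C^\infty$ near $B$, belongs to $\cH_n(\theta)$ if
$\nabla f(z)=0$ for some $z\in B$ and every Hessian $H=\nabla^2f(x)$, $x\in B$,
satisfies
\begin{equation}\label{eq:rows}
 H_{ii}>0,\qquad \sum_{j\ne i}|H_{ij}|\le\theta H_{ii}\qquad(1\le i\le n).
\end{equation}
The class $\cQ_n(\theta)$ consists of the quadratics in $\cH_n(\theta)$.
\end{definition}

Members of $\cH_n(\theta)$ are strongly convex on $B$, by Gershgorin's theorem
and compactness. Condition~\eqref{eq:rows} survives averaging over the segment
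from $z$ to $x$, which gives
$\cQ_n(\theta)\subseteq\cH_n(\theta)\subseteq\cM_n(\theta)$
\cite[Sect.~4.1]{AGZG}. The target is the unique minimiser on $B$
\cite[Sect.~3]{AGZG}.

A query at $x\in B$ returns $\sgn\nabla f(x)\in\{-1,0,+1\}^n$. A $k$-query
algorithm knows the class, chooses $k$ queries adaptively and returns a point
$\widehat x$. Its memory and computation are unrestricted. We may assume that
$\widehat x\in B$. For a class $\cC$, put
\[
 E_k(\cC)=\inf\ \sup_{f\in\cC}\|\widehat x-z\|,
\]
where the infimum is over deterministic $k$-query algorithms. For each of the
three classes, $E_k$ is nonincreasing in $k$ and nondecreasing in $\theta$. It
is also nondecreasing in $n$, since one can add the known term $x_{n+1}^2/2$.

\begin{proposition}[known bounds {\cite[Sects.~2.4 and~3.1]{AGZG}}]
\label{prop:known}
\textup{(i)} $E_k(\cQ_n(0))\ge2^{-k}$.

\textup{(ii)} Define the scalar envelope by
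\[
 b_0=1,\qquad
 b_{k+1}=\max\{b_k-(1-\beta)\beta^k,\ \theta b_k+(1-\beta)\beta^k\}.
\]
For $f\in\cM_n(\theta)$ and any tie rule, the iterates~\eqref{eq:greedy}
satisfy $\|c_k-z\|\le b_k$. Under~\eqref{eq:criterion}, $b_k=\beta^k$.
Otherwise there is a finite $J\ge1$ such that the second term attains the
maximum for $k<J$, and $b_k=b_J-\beta^J+\beta^k$ for $k\ge J$.
\end{proposition}
In particular, $E_k(\cM_n(\theta))\le\beta_\theta^k$.

\subsection{From sign sequences to functions}
Two lemmas let an adversary choose its answers first and its function
afterwards. Write $\|x\|_{<i}=\max_{j<i}|x_j|$, with $\|x\|_{<1}=0$. Call
$T:\R^n\to\R^n$ a \emph{triangular $\mu$-contraction} if $0\le\mu<1$ and
\[
 |T_i(x)-T_i(y)|\le\mu\|x-y\|_{<i}\qquad\text{for all }x,y,i.
\]
Such a map has exactly one fixed point. Its \emph{sign field} is $s^T_i(x)=+1$
if $x_i\ge T_i(x)$, and $s^T_i(x)=-1$ otherwise.

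\begin{lemma}[strongly convex realisation]\label{lem:convex}
Let $T$ be a triangular $\mu$-contraction with $\mu<\theta$ and fixed point in
$(-1,1)^n$. Let $X\subset B$ be finite and $\eta>0$. There is
$f\in\cH_n(\theta)$ with $\sgn\nabla f=s^T$ on $X$ whose target is within
$\eta$ of the fixed point. If $T$ is affine, one may take $f\in\cQ_n(\theta)$.
\end{lemma}
The function is a sum of squares of smoothed residuals $x_i-T_i(x)$, with
rapidly decreasing weights. In each partial derivative one residual then
dominates.

For the largest class, the answers need no mutual consistency. Call an answer
$s\in\{-1,+1\}^n$ at $x$ \emph{admissible for $z$} if
\begin{equation}\label{eq:admissible}
 s_i(z_i-x_i)<\theta\|x-z\|\qquad(1\le i\le n).
\end{equation}

\begin{lemma}[smooth realisation]\label{lem:smooth}
Let answers $s^1,\dots,s^k$ at distinct points $x^1,\dots,x^k\in B$ be
admissible for $z\in B$. Some $C^\infty$ function $f\in\cM_n(\theta)$ with
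target $z$ has $\sgn\nabla f(x^t)=s^t$ for all $t$.
\end{lemma}
Distinctness is no restriction, because repeating a query gives no
information. Both lemmas are proved in Appendix~\ref{app:real}.

\section{The exact price of a sign defect}\label{sec:exact}

\subsection{Deterministic algorithms}
\begin{theorem}[exact minimax error]\label{th:exact}
For $0\le\theta<1$, $k\ge0$ and $n\ge k+1$,
\[
 E_k(\cH_n(\theta))=E_k(\cM_n(\theta))=\Bigl(\frac{1+\theta}2\Bigr)^k.
\]
\end{theorem}
The adversary keeps an interval of half-length at least $r$ for every undecided
target coordinate. At each query it fixes one of these coordinates at the
endpoint farthest from the query. The error is then at least $r$, so any other
sign may be wrong within distance $\theta r$. The remaining intervals keep
length $(1+\theta)r$.

For $\cH_n(\theta)$ there is a further difficulty. The Hessian condition links
different queries, so an earlier answer can force the present one. The key
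observation is that a forced answer removes no candidate target.
Appendix~\ref{app:exact} gives the proof.

\subsection{Randomised algorithms}
The hard functions in that proof return no zero sign. They therefore also
defeat all nearby algorithms, and compactness leaves a finite hard family.
Independent copies of this family amplify the probability of failure.

\begin{lemma}[direct sums]\label{lem:random}
Let $\cC$ be $\cH$ or $\cQ$, and let $\rho\ge0$. Suppose that, in some
dimension $m$, every deterministic $k$-query algorithm has error greater than
$\rho$ on some $f\in\cC_m(\theta)$ whose answers contain no zero. Then for
every $p>0$ there is a dimension $n$ such that every randomised $k$-query
algorithm satisfies
$\mathbb P\{\|\widehat x-z\|\le\rho\}<p$ on some $f\in\cC_n(\theta)$.
\end{lemma}

\begin{corollary}[a threshold for all algorithms]\label{cor:threshold}
Let $1/2\le\beta<1$ and $0<p\le1$. The following are equivalent.
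\begin{enumerate}
\item[\textup{(i)}] $\theta\le2\beta-1$.
\item[\textup{(ii)}] There is $C$ such that, for all $n$ and $k$, some
randomised $k$-query algorithm has error at most $C\beta^k$ with probability at
least $p$ on every $f\in\cH_n(\theta)$.
\end{enumerate}
The same holds with $\cM_n(\theta)$ in place of $\cH_n(\theta)$.
\end{corollary}
\begin{proof}
Under (i), use~\eqref{eq:greedy}. If (i) fails, then $\theta>0$ and
$C\beta^k<\beta_\theta^k$ for some $k$. The proof of Theorem~\ref{th:exact}
verifies the hypothesis of Lemma~\ref{lem:random} with $m=k+1$ and
$\rho=C\beta^k$, so (ii) fails.
\end{proof}

\section{Quadratics: greedy failure and unavoidable cost}\label{sec:quad}

\subsection{The exact residual beyond the threshold}
In~\cite[Sect.~3.2]{AGZG} the scalar envelope is attained by a convex function
whose derivatives vanish inside the defect band, under a specially chosen tie
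rule. Neither feature is needed to approach the envelope. Write $c_\infty$ for
the limit of~\eqref{eq:greedy}.

\begin{theorem}[worst quadratic trajectory]\label{th:residual}
Let $1/2\le\beta<1$, $2\beta-1<\theta<1$ and $\eta>0$. There is
$f\in\cQ_{J+1}(\theta)$ such that, under every tie rule,
\[
 b_k-\eta\le\|c_k-z\|\le b_k\qquad\text{for all }k\ge0.
\]
Moreover, for all $0\le\theta<1$ and every tie rule,
\begin{equation}\label{eq:residual}
 \sup_n\ \sup_{f\in\cQ_n(\theta)}\|c_\infty-z\|
 =[\theta+1-2\beta]_+\ \max_{m\ge1}\sum_{i=0}^{m-1}\theta^i\beta^{m-1-i}.
\end{equation}
\end{theorem}
\begin{proof}
Under~\eqref{eq:criterion} both sides of~\eqref{eq:residual} vanish. Otherwise
fix $m\ge1$, $0<\mu<\theta$ and $0<r<1$. Number the coordinates $0,\dots,m$,
put $a_j=\beta^j-1$ and define
\[
 T_0(x)=r,\qquad T_{j+1}(x)=a_j+\mu(x_j-a_j).
\]
Let $y$ be the fixed point. Each $y_{j+1}$ is a convex combination of $a_j$ and
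$y_j$, so $y$ is interior to the cube.

Run~\eqref{eq:greedy} with the signs $s^T$. We claim that $c_{t,j}=a_t$
whenever $t\le j$. This holds for $t=0$. If it holds for $t$ and $j>t$, then
$c_{t,j}-T_j(c_t)=(1-\mu)(a_t-a_{j-1})\ge0$. Hence
$c_{t+1,j}=a_t-(1-\beta)\beta^t=a_{t+1}$, as claimed.

The errors $e_j=y_j-c_{j,j}$ satisfy $e_0=r$ and
$e_{j+1}=\mu e_j+(1-\beta)\beta^j$. As $r\uparrow1$ and $\mu\uparrow\theta$,
they tend to
\[
 \bar e_j=\beta^j+(\theta+1-2\beta)\sum_{i<j}\theta^i\beta^{j-1-i}.
\]
Apply Lemma~\ref{lem:convex} with $X=\{c_0,\dots,c_{m-1}\}$. It gives a
quadratic with no ties on $X$ and with $\|c_j-z\|\ge\bar e_j-\eta$ for
$j\le m$. The steps from time $m$ to time $k$ total $\beta^m-\beta^k$, so
\[
 \|c_k-z\|\ge\bar e_m-\beta^m+\beta^k-\eta\qquad(k\ge m).
\]
Letting $k\to\infty$ and $\eta\downarrow0$ proves ``$\ge$''
in~\eqref{eq:residual}. By Proposition~\ref{prop:known}, $b_j=\bar e_j$ for
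$j\le J$. Taking $m=J$ therefore gives the first assertion, and
$\lim_kb_k=\bar e_J-\beta^J$ gives ``$\le$''.
\end{proof}

For $\beta=1/2$ and $\theta=4/5$, formula~\eqref{eq:residual} gives
$0.8\cdot1.3=1.04$, with $J=2$. Thus halving can end farther from the target
than the initial radius on a strictly diagonally dominant quadratic in three
variables.

\subsection{Arbitrary algorithms}
A quadratic has a constant Hessian, which an algorithm might try to learn. In
high dimension this does not reduce the leading cost.

\begin{theorem}[quadratic lower bound]\label{th:quad}
For $0<\theta<1$ and $k\ge0$,
\[
 \theta^{1+k/2}\le\sup_nE_k(\cQ_n(\theta))\le\Bigl(\frac{1+\theta}2\Bigr)^k.
\]
For every $0\le\rho<\theta^{1+k/2}$, the conclusion of Lemma~\ref{lem:random}
holds for $\cQ$.
\end{theorem}
Let $N$ be the least budget that gives error $\eps\in(0,1)$ on $\cQ_n(\theta)$
in all dimensions. Since $\ln(1/\theta)\le\gamma/\theta$ and
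$\ln(1/\beta_\theta)\ge\gamma/2$,
\[
 \Bigl(\frac2{1-\theta}-2\Bigr)\ln\frac1\eps-2\ \le\ N\ \le\
 \Bigl\lceil\frac2{1-\theta}\ln\frac1\eps\Bigr\rceil .
\]

The proof, in Appendix~\ref{app:quad}, hides a chain among many coordinates
that receive almost equal queries. Each link multiplies the hidden displacement
by nearly $\theta$. The coupling of a new link can have either sign, and one
query can rule out only one of the two. The adversary therefore needs only one
link for every two queries.

\section{Fixed dimension}\label{sec:fixed}

\subsection{Reusing coordinates}
The adversary of Theorem~\ref{th:exact} spends one coordinate per query. If it
leaves that coordinate a short interval instead of a point, it can use the
coordinate again at a smaller scale.

\begin{theorem}[every dimension and budget]\label{th:anyn}
For all $n\ge1$ and $k\ge1$,
\[
 \Bigl[\beta_\theta-\frac{1+\ln n}n\Bigr]_+^k\le E_k(\cM_n(\theta))
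 \le\beta_\theta^k.
\]
\end{theorem}
\begin{proof}
Put $\alpha=\beta_\theta-(1+\ln n)/n$ and $\kappa=1-(\ln n)/n$. By
Proposition~\ref{prop:known} we may assume $\alpha>1/2$. Then $\theta>0$,
$n\ge3$ and
\[
 \alpha<\kappa,\qquad \kappa^n\le1/n,\qquad
 0<2\alpha-\kappa=\theta-\frac{2+\ln n}n<\theta\Bigl(1-\frac2n\Bigr).
\]
The adversary keeps a box whose half-sides are $r,\kappa r,\dots,\kappa^{n-1}r$
in some order. Initially $r=1$ and the centre is $0$. At a query $x$ it answers
$s_i=+1$ if $x_i$ is at least the midpoint of the $i$-th interval, and $s_i=-1$
otherwise. It then shortens each interval, keeping the left endpoint if
$s_i=+1$ and the right endpoint otherwise. The half-side $r$ becomes
$\kappa^{n-1}\alpha r$, and $\kappa^jr$ becomes $\kappa^{j-1}\alpha r$ for
$j\ge1$. The new box has the same form, with $\alpha r$ in place of $r$.

If a half-side $a$ becomes $a'$, every $z$ in the new box satisfies
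$s_i(z_i-x_i)\le2a'-a$. For the longest side this is at most $-(1-2/n)r$, so
$\|x-z\|\ge(1-2/n)r$. For the other sides it is at most $(2\alpha-\kappa)r$.
Hence~\eqref{eq:admissible} holds throughout the new box. After $k$ queries the
box contains a point at distance at least $\alpha^k$ from $\widehat x$.
Lemma~\ref{lem:smooth} makes that point the target.
\end{proof}

Thus the greedy query count is asymptotically optimal, with its constant,
whenever $\gamma n/\ln n\to\infty$. For smaller $\gamma$, one pair of
coordinates can absorb several queries.

\begin{proposition}[hidden pairs]\label{prop:pairs}
Let $m\ge1$ be an integer with $n\ge2^{m+2}$ and
$\delta:=2\cdot3^m\gamma\le1/8$. Put $q=\lfloor n/4\rfloor$. Then, for every
integer $j\ge1$,
\[
 E_{jmq}(\cM_n(\theta))\ge\bigl(\gamma(1-4\delta)^q\bigr)^j.
\]
\end{proposition}
The two target coordinates lie near opposite ends of their intervals and share
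an unknown shift. Each query halves the set in which the pair is hidden and
reveals one ternary digit of the shift (Appendix~\ref{app:fixed}).

\subsection{The price as a function of dimension}
An algorithm that keeps a nonconvex candidate set avoids the factor $1/\gamma$.

\begin{proposition}[balanced points]\label{prop:upper}
For $0<\eps<1$, a deterministic algorithm attains error $\eps$ on
$\cM_n(\theta)$ with at most $2n\log_2\bigl(30/(\gamma^2\eps)\bigr)+1$ queries.
\end{proposition}
For $n=2$ and $\theta=0.999$, this is fewer than six queries per factor $e$ of
accuracy, against about $2000$ for safe greedy splitting.

\begin{theorem}[price in fixed dimension]\label{th:price}
Let $N(\eps)=\min\{k:E_k(\cM_n(\theta))\le\eps\}$. There is an absolute
constant $c>0$ such that, for all $n\ge2$ and $0\le\theta<1$,
\[
 c\min\Bigl\{n,\ \frac n{\ln n}\ln\Bigl(1+\frac{\ln n}{\gamma n}\Bigr)\Bigr\}
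 \le\liminf_{\eps\downarrow0}\frac{N(\eps)}{\ln(1/\eps)}
 \le\limsup_{\eps\downarrow0}\frac{N(\eps)}{\ln(1/\eps)}
 \le\min\Bigl\{3n,\frac2\gamma\Bigr\}.
\]
\end{theorem}
Fix $a>0$. Both sides have order $1/\gamma$ when $\gamma\ge a(\ln n)/n$, and
order $n$ when $\gamma\le n^{-1-a}$. In all cases their ratio is
$O(\ln n/\ln\ln n)$ as $n\to\infty$. The proofs are in
Appendix~\ref{app:fixed}.

\section{Discussion and conclusions}

In high dimension, greedy splitting loses nothing in the worst case by keeping
a single box. Storing old answers, revisiting rejected regions and randomising
all leave the rate $(1+\theta)/2$ unchanged. In low dimension the situation is
different: once $1-\theta$ is well below $1/n$, keeping a richer candidate set
saves queries. Three questions remain open.

\paragraph{The exact rate on quadratics.}
The dimension-free rate lies between $\max\{1/2,\sqrt\theta\}$ and
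$(1+\theta)/2$. These numbers differ by $O((1-\theta)^2)$. Our hard Hessians
have widely different diagonal entries, so the bounds do not apply to classes
that also restrict the condition number.

\paragraph{The transition window.}
At $1-\theta=1/n$, the price lies between the orders $n\ln\ln n/\ln n$ and $n$.
We do not know which bound, if either, is sharp, or whether randomisation helps
in fixed dimension.

\paragraph{Greedy residuals in low dimension.}
Theorem~\ref{th:residual} gives the worst residual of~\eqref{eq:greedy} for
$n\ge J+1$. It does not cover the dimensions $2\le n\le J$.

\appendix

\section{Realisation of sign sequences}\label{app:real}

\subsection*{Proof of Lemma~\ref{lem:convex}}
Let $h>0$ and let $\phi$ be a smooth probability density supported in
$[-h,h]^n$. Put $\widetilde T_i=T_i*\phi-2h$. Then $\widetilde T$ is a smooth
triangular $\mu$-contraction, affine if $T$ is affine, and
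\[
 T_i-3h\le\widetilde T_i\le T_i-h.
\]
Its fixed point $z$ is within $3h/(1-\mu)$ of that of $T$. Take $h$ so small
that this distance is at most $\eta$, that $z\in B$, and that
$g_i(x):=x_i-\widetilde T_i(x)$ has sign $s_i^T(x)$ for all $x\in X$ and all
$i$. The last requirement can be met because $X$ is finite.

For $\omega>1$ define $f=\frac12\sum_i\omega^{-i}g_i^2$. Then $\nabla f(z)=0$.
The function $g_j$ does not depend on $x_i$ for $i>j$, and $\partial_ig_i=1$.
Hence
\[
 \omega^i\partial_if=g_i+\sum_{j>i}\omega^{i-j}g_j\,\partial_ig_j
 \ \longrightarrow\ g_i\quad\text{in }C^1(B)\quad(\omega\to\infty).
\]
For large $\omega$ the gradient signs on $X$ are therefore $s^T$. The $i$-th
row of the Hessian, multiplied by $\omega^i$, tends uniformly on $B$ to
$\nabla g_i$. This vector has $i$-th entry $1$. The absolute values of its
other entries sum to at most $\mu$, because $\widetilde T_i$ is $\mu$-Lipschitz
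in the maximum norm. Since $\mu<\theta$, condition~\eqref{eq:rows} holds for
large $\omega$. If $T$ is affine, $f$ is quadratic.\qed

\subsection*{Proof of Lemma~\ref{lem:smooth}}
Let $W_t=\{i:s_i^t(x_i^t-z_i)\le0\}$. By~\eqref{eq:admissible} there are
disjoint open neighbourhoods $U_t$ of the points $x^t$, and a number $h>0$,
such that on $U_t$
\[
 |x_i-z_i|<\theta\|x-z\|\quad(i\in W_t),\qquad
 |x_i-z_i|\ge h\quad(i\notin W_t).
\]
Let $\chi_t$ be smooth, compactly supported in $U_t$, with $\chi_t(x^t)=1$. Put
$v_i^t=3s_i^t$ for $i\in W_t$ and $v^t_i=0$ otherwise, and define
\[
 f(x)=\tfrac12\|x-z\|_2^2+
 \omega^{-1}\sum_t\chi_t(x)\sin\bigl(\omega\langle v^t,x-x^t\rangle\bigr).
\]
Then $\nabla f(x^t)=x^t-z+v^t$, which has sign $s^t$ because
$\|x^t-z\|\le2$. Outside the sets $U_t$ we have $\nabla f(x)=x-z$. On $U_t$,
condition~\eqref{eq:defect} is vacuous for $i\in W_t$. For $i\notin W_t$ we
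have $|\partial_if(x)-(x_i-z_i)|\le\omega^{-1}\sup|\partial_i\chi_t|<h$ when
$\omega$ is large. Thus~\eqref{eq:defect} holds everywhere.\qed

\section{The exact rate and its randomised form}\label{app:exact}

\subsection*{Proof of Theorem~\ref{th:exact}}
By Proposition~\ref{prop:known} and monotonicity in $n$, it suffices to bound
$E_k(\cH_{k+1}(\theta))$ from below for $\theta>0$. Fix a deterministic
algorithm, numbers $0<\lambda<\mu<\theta$ and $0<r<1$, and put
$r_t=r((1+\lambda)/2)^{t-1}$. Denote the queries by $x^1,\dots,x^k$, the
answers by $s^1,\dots,s^k$ and the output by $x^{k+1}$. We construct a
triangular $\mu$-contraction $T$, with fixed point $z$, whose sign field gives
these answers.

\paragraph{The invariant.}
Round $t$ fixes $z_t$ and $T_t$. The number
$\rho_t=\max_{j\le t}|x_j^t-z_j|$ is then determined, and we will have
$\rho_t\ge r_t>0$. Before round $t$, every coordinate $i\ge t$ satisfies two
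conditions.
\begin{enumerate}
\item[(a)] The closed interval
$I_i=\{\zeta\in[-r,r]:s_i^u(\zeta-x_i^u)\le\lambda\rho_u\text{ for all }u<t\}$
has length at least $2r_t$.
\item[(b)] If $u,v<t$, $s_i^u=+1$ and $s_i^v=-1$, then
$x_i^v-x_i^u<\mu\|x^u-x^v\|_{<i}$.
\end{enumerate}
Both hold for $t=1$.

\paragraph{Fixing coordinate $t$.}
Given $x^t$, let $z_t$ be an endpoint of $I_t$ farthest from $x_t^t$. Then
$\rho_t\ge r_t$. Define
\[
 T_t(y)=\min\Bigl\{z_t+\mu\|y-z\|_{<t},\
 \min_{u<t:\ s_t^u=+1}\bigl(x_t^u+\mu\|y-x^u\|_{<t}\bigr)\Bigr\},
\]
where an empty inner minimum is omitted. This function is $\mu$-Lipschitz for
$\|\cdot\|_{<t}$. For $u<t$ we have $0<\rho_u\le\|x^u-z\|_{<t}$. Since
$z_t\in I_t$ and $\lambda<\mu$, it follows that
\begin{equation}\label{eq:strict}
 s_t^u(z_t-x_t^u)<\mu\|x^u-z\|_{<t}.
\end{equation}
Applied to the positive answers, this gives $T_t(z)=z_t$. If $s_t^u=+1$, then
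$T_t(x^u)\le x_t^u$ by definition. If $s_t^v=-1$, then $T_t(x^v)>x_t^v$
by~\eqref{eq:strict} and (b). So $T_t$ reproduces all earlier answers in
coordinate $t$.

\paragraph{Answering query $t\le k$.}
For $i\le t$, answer $s_i^T(x^t)$. For $i>t$, call a sign $s$ \emph{forced} if
some $u<t$ satisfies
\[
 s_i^u=s,\qquad s(x_i^t-x_i^u)\ge\mu\|x^t-x^u\|_{<i}.
\]
If both signs were forced, adding the two inequalities and using the triangle
inequality would contradict (b). Answering $s$ preserves (b) exactly when $-s$
is not forced.

If $s$ is forced, answer $s$. For every $\zeta\in I_i$,
\[
 s(\zeta-x_i^t)=s(\zeta-x_i^u)-s(x_i^t-x_i^u)
 \le\lambda\bigl(\rho_u-\|x^t-x^u\|_{<i}\bigr)\le\lambda\rho_t.
\]
The last step is the triangle inequality in the first $u$ coordinates. Hence
$I_i$ does not change.

If neither sign is forced, let $c$ be the midpoint of $I_i$. If $x_i^t\ge c$,
answer $+1$. The new interval then contains $[c-r_t,c+\lambda r_t]$, which has
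length $2r_{t+1}$. If $x_i^t<c$, answer $-1$ and argue symmetrically. Thus (a)
and (b) hold before round $t+1$.

\paragraph{The output.}
Fix coordinate $k+1$ in the same way, using $x^{k+1}$. Then $T$ is a triangular
$\mu$-contraction with fixed point $z\in[-r,r]^{k+1}$, and
$\|x^{k+1}-z\|\ge r_{k+1}$. For any $\eta>0$, Lemma~\ref{lem:convex} gives
$f\in\cH_{k+1}(\theta)$ with the same answers and with error at least
$r_{k+1}-\eta$. None of these answers contains a zero. Let $\eta\downarrow0$,
$r\uparrow1$ and $\lambda\uparrow\theta$.\qed

\subsection*{Proof of Lemma~\ref{lem:random}}
On histories without zeros, a deterministic algorithm is a $2^m$-ary tree of
depth $k$ whose nodes are labelled by points of $[-1,1]^m$. The labellings form
a compact set. For a fixed $f\in\cC_m(\theta)$, consider the labellings whose
run on $f$ meets no zero and has error greater than $\rho$. They form an open
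set, because $\nabla f$ is continuous. By hypothesis these sets cover all
labellings. Hence there is a finite family $\cF\subset\cC_m(\theta)$ such that
every deterministic algorithm has error greater than $\rho$ on some member.

For $S\subseteq\cF$, let $v_t(S)$ be the largest number of members of $S$ that
one deterministic $t$-query algorithm locates to accuracy $\rho$. Then
$v_k(\cF)\le|\cF|-1$. With $S(x,s)=\{f\in S:\sgn\nabla f(x)=s\}$,
\[
 v_t(S)=\max_x\sum_sv_{t-1}(S(x,s)).
\]
A tuple $(f_1,\dots,f_L)\in\cF^L$ defines the direct sum
$\sum_jf_j(x^{(j)})\in\cC_{mL}(\theta)$. Let $V_t(S_1,\dots,S_L)$ be the
corresponding largest number of located tuples in $S_1\times\dots\times S_L$.
We claim that $V_t\le\prod_jv_t(S_j)$. For $t=0$ this holds because accuracy in
the maximum norm requires accuracy in every block. For $t\ge1$, an answer to
the direct sum leaves a product set of tuples, so induction gives
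\[
 V_t(S_1,\dots,S_L)\le\max_x\prod_j\sum_{s}v_{t-1}\bigl(S_j(x^{(j)},s)\bigr)
 =\prod_jv_t(S_j).
\]
On a uniformly random tuple, every deterministic algorithm therefore succeeds
with probability at most $(1-1/|\cF|)^L$. Averaging over the random seed gives
the same bound for a randomised algorithm, and so the bound holds for at least
one fixed tuple. Choose $L$ so that it is less than $p$.\qed

\section{A hidden chain of quadratic couplings}\label{app:quad}

\subsection*{Proof of Theorem~\ref{th:quad}}
The upper bound is Proposition~\ref{prop:known}. We prove the lower bound
$\theta^m$ for $k=2m-1$; an even budget is covered by adding one query. Fix
$0<\mu<\theta$ and $0<r<1$, and put
\[
 \ell_t=2(1-r)(2k+6)^{-t},\qquad d_t=(1-\mu)\ell_{t-1}/6.
\]
The adversary keeps an open interval $I$ of possible values of a parameter
$\tau$. Initially $I=(r-1,1-r)$, and after round $t$ its length is at least
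$\ell_t$. There are three kinds of coordinates. Those in the \emph{pool}, which
initially holds all coordinates, have the provisional rule $T_i=\tau$.
\emph{Discarded} coordinates have constant rules independent of $\tau$. The
\emph{chain} coordinates $p_1,p_2,\dots$ have the rules
\[
 T_{p_1}(x)=\tau+r,\qquad
 T_{p_{j+1}}(x)=\tau+\sigma_j\mu(x_{p_j}-\tau),\qquad\sigma_j\in\{-1,+1\}.
\]

\paragraph{One round.}
Let $x$ be the query in round $t$.
\begin{enumerate}
\item Partition $[-1,1]$ into $\lceil2/d_t\rceil$ intervals of length at most
$d_t$. Let $C$ be one that contains $x_i$ for the largest number of pool
coordinates. Discard the other pool coordinates, and give each the current
midpoint of $I$ as its constant rule.
\item If $t=2j-1$, move one pool coordinate to the chain and call it $p_j$. For
$j>1$, the sign $\sigma_{j-1}$ was fixed in the preceding round.
\item Delete from $I$ all points within distance $d_t/(1-\mu)$ of $C$. For each
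chain coordinate $p$, delete the zero of the nonconstant affine function
$\tau\mapsto x_p-T_p(x)$. If $t=2j$, also delete the point $x_{p_j}$. Replace
$I$ by its longest remaining component.
\item Answer $s^T(x)$. By step~3 this does not depend on $\tau\in I$, and all
pool coordinates receive one common sign $s$. If $t=2j$, choose $\sigma_j$ so
that $s\sigma_j(x_{p_j}-\tau)<0$ for all $\tau\in I$.
\end{enumerate}
Step~3 deletes an interval of length at most $3d_t/(1-\mu)=\ell_{t-1}/2$ and at
most $k+1$ further points. At most $k+3$ components remain, so the longest has
length at least $\ell_t$. The numbers $d_t$ depend neither on $n$ nor on the
algorithm. For sufficiently large $n$, the pool is therefore nonempty after all
$k$ rounds.

After the output $\widehat x$ is given, fix any $\tau\in I$ and move one more
pool coordinate $p_{m+1}$ to the chain. The sign $\sigma_m$ is still free.

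\paragraph{Consistency.}
A discarded coordinate received a constant that was a possible value of $\tau$
in all earlier rounds, so its rule reproduces its earlier answers. The rule of
$p_1$ was fixed before any answer. It remains to check $p_{j+1}$ in the rounds
in which it was answered as a pool coordinate.

In a round $t\le2j-1$, both $x_{p_j}$ and $x_{p_{j+1}}$ lie in $C$. By step~3,
$(1-\mu)|x_{p_{j+1}}-\tau|>d_t$, and so
\[
 \mu|x_{p_j}-\tau|\le\mu|x_{p_{j+1}}-\tau|+d_t<|x_{p_{j+1}}-\tau|.
\]
Thus $x_{p_{j+1}}-T_{p_{j+1}}(x)$ has the sign of $x_{p_{j+1}}-\tau$ for either
value of $\sigma_j$. In round $2j$, the choice of $\sigma_j$ gives
\[
 s\bigl(x_{p_{j+1}}-T_{p_{j+1}}(x)\bigr)
 =|x_{p_{j+1}}-\tau|-s\sigma_j\mu(x_{p_j}-\tau)>0.
\]
There is no round $2m$, so both values of $\sigma_m$ reproduce all answers.

\paragraph{The error.}
The fixed point satisfies $|z_{p_j}-\tau|=\mu^{j-1}r$ and lies in $(-1,1)^n$.
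The two values of $\sigma_m$ give $z_{p_{m+1}}=\tau\pm\mu^mr$, so for one of
them $\|\widehat x-z\|\ge\mu^mr$. If the chain is listed first, $T$ is an
affine triangular $\mu$-contraction. The class $\cQ_n(\theta)$ is invariant
under permutations of coordinates. Lemma~\ref{lem:convex} therefore gives a
quadratic with the same answers, none containing a zero, and with error at
least $\mu^mr-\eta$. This can be made arbitrarily close to $\theta^m$.
Lemma~\ref{lem:random} gives the randomised statement.\qed

\section{Bounds in fixed dimension}\label{app:fixed}

\subsection*{Proof of Proposition~\ref{prop:pairs}}
We show how to answer $mq$ queries, starting from a cube of half-side $R$, so
that all answers are admissible for every point of a subcube of half-side
$R'=\gamma(1-4\delta)^qR$. Repeating this $j$ times from $B$ and applying
Lemma~\ref{lem:smooth} proves the proposition.

The queries form $q$ phases of length $m$. Before phase $l$, where
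$0\le l<q$, the current box has $n-2l$ \emph{free} coordinates of half-side
$r=(1-4\delta)^lR$ and $2l$ \emph{spent} coordinates of half-side
$R'\le\gamma r$. To describe one phase, translate and rescale so that the box
is centred at $0$ and $r=1$.

\paragraph{The answers.}
Let $P$ be the set of free coordinates and let $I=[-\delta,\delta]$. At a query
$x$, let $y$ be the midpoint of $I$. In a free coordinate, answer $+1$ if
$x_i\ge y$ and $-1$ otherwise. In a spent coordinate, use the threshold $0$
instead of $y$. Let $s$ be a most frequent answer in $P$, and keep in $P$ only
the coordinates that received it. Replace $I$ by its left third if $s=+1$ and
by its right third otherwise. Before this replacement $I$ has length at least
$2\delta3^{1-m}=12\gamma$. Hence every remaining $\tau\in I$ satisfies
\begin{equation}\label{eq:margin}
 s(y-\tau)\ge2\gamma.
\end{equation}

\paragraph{The new box.}
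Initially $|P|\ge n/2\ge2^{m+1}$, so after $m$ queries $P$ contains two
distinct coordinates $i_+$ and $i_-$. Choose $\tau\in I$ and put
$\rho=1-2\delta$. Give $i_\pm$ the interval with centre $\tau\pm\rho$ and
half-side $R'\le\gamma$, and declare both coordinates spent. Give every other
free coordinate the interval $[-(1-4\delta),1-4\delta]$. Since
$\gamma\le\delta$, the new box lies in the old one.

\paragraph{Admissibility.}
Take $z$ in the new box and a query $x$ of this phase, with its values $y$ and
$s$. Both $i_+$ and $i_-$ received the answer $s$. By~\eqref{eq:margin},
\[
 s(z_{i_\pm}-x_{i_\pm})\le s(z_{i_\pm}-y)\le\pm s\rho-\gamma.
\]
One of these bounds is $-\rho-\gamma$, so $\|x-z\|\ge\rho$. The other is
$\rho-\gamma$. In any other free coordinate,
$s_i(z_i-x_i)\le|z_i-y|\le1-3\delta\le\rho-\gamma$. In a previously spent
coordinate, $s_i(z_i-x_i)\le\gamma\le\rho-\gamma$. Finally,
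$\rho-\gamma<\theta\rho\le\theta\|x-z\|$ because $\rho<1$. This
proves~\eqref{eq:admissible}.\qed

\subsection*{Proof of Proposition~\ref{prop:upper}}
Both stages use the following fact. If $x\in B$, $\|y-z\|\le\eta$ and
$D:=\|x-y\|>2\eta/\gamma$, then
\begin{equation}\label{eq:top}
 |x_i-y_i|=D\quad\Longrightarrow\quad\sgn\partial_if(x)=\sgn(x_i-y_i).
\end{equation}
Indeed, $x_i-z_i$ has the sign of $x_i-y_i$, and
$|x_i-z_i|\ge D-\eta>\theta(D+\eta)\ge\theta\|x-z\|$.

\paragraph{Halving the volume.}
This stage follows~\cite{CLY,CLY2}. The pyramids
\[
 P_i^\pm(x)=\{y:\pm(x_i-y_i)=\|x-y\|\}
\]
cover $\R^n$ and overlap in null sets. For a measurable $S\subseteq B$, the
function $\vol(S\cap P_i^+(x))-\vol(S\cap P_i^-(x))$ is continuous in $x$. It
is nonnegative on the face $x_i=1$ of $B$ and nonpositive on the face $x_i=-1$.
By the Poincar\'e--Miranda theorem, these $n$ functions have a common zero in
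$B$, called a balanced point of $S$.

Put $\eta=\gamma^2\eps/15$ and $K=\lfloor n\log_2(2/\eta)\rfloor+1$. Start with
$S=B$ and repeat the following $K$ times. Query a balanced point $x$ of $S$,
resolve zeros arbitrarily to obtain $s$, and replace $S$ by
$S\cap\bigcup_iP_i^{s_i}(x)$. Each step halves the volume, so the final volume
is $2^{n-K}<\eta^n$.

Suppose that every query were farther than $\eta':=3\eta/\gamma$ from $z$.
By~\eqref{eq:top}, all $y\in B$ with $\|y-z\|\le\eta$ would survive. These
points have volume at least $\eta^n$, a contradiction. Hence some query is
within $\eta'$ of $z$.

\paragraph{Selecting a point.}
Take the $K$ queries as candidates. While two candidates $y,y'$ are more than
$4\eta'/\gamma$ apart, query their midpoint $x$ and choose $i$ with
$|y_i-y_i'|=\|y-y'\|$. Discard $y'$ if $\sgn\partial_if(x)=\sgn(x_i-y_i)$, and
discard $y$ otherwise. By~\eqref{eq:top} with $\eta'$ in place of $\eta$, a
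candidate within $\eta'$ of $z$ is never discarded. After at most $K-1$ such
queries, every remaining candidate has error at most
$\eta'+4\eta'/\gamma\le\eps$. The total number of queries is at most
$2K-1$.\qed

\subsection*{Proof of Theorem~\ref{th:price}}
The upper bound follows from Propositions~\ref{prop:known}
and~\ref{prop:upper}, since $\ln(1/\beta_\theta)\ge\gamma/2$ and $2/\ln2<3$.

Let $\pi$ denote the lower limit in the theorem, and put
\[
 u=\frac{\ln n}{\gamma n},\qquad
 \Lambda=\min\Bigl\{n,\frac n{\ln n}\ln(1+u)\Bigr\}\le\min\{n,1/\gamma\}.
\]
If $n<100$, Proposition~\ref{prop:known}(i) gives
$\pi\ge1/\ln2\ge\Lambda/100$. Assume from now on that $n\ge100$.

If $u<3$, put $\alpha=\beta_\theta-(1+\ln n)/n$. Then $\alpha\ge1/4$ and
$1-\alpha\le\gamma/2+2u\gamma\le7\gamma$. Theorem~\ref{th:anyn} gives
$\pi\ge1/\ln(1/\alpha)\ge1/(28\gamma)\ge\Lambda/28$.

If $3\le u\le n$, take $m=\lfloor\log_3u\rfloor$. Then
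$\delta\le2(\ln n)/n\le1/8$ and $2^{m+2}\le4n^{\log_32}\le n$, so
Proposition~\ref{prop:pairs} applies. We have $1/\gamma\le n^2$ and
$-q\ln(1-4\delta)\le8q\delta\le4\ln n$. Consequently
\[
 \pi\ge\frac{mq}{\ln(1/\gamma)-q\ln(1-4\delta)}\ge\frac{mq}{6\ln n}
 \ge\frac{n\ln(1+u)}{90\ln n},
\]
where the last step uses $q\ge n/5$ and $m\ge\frac13\ln(1+u)$.

If $u>n$, decrease $\theta$ until $u=n$. This only shrinks the class, and the
preceding case gives $\pi\ge n/90$. Thus $c=1/100$ works in all cases.\qed

\end{document}
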